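# The Capacity Region of General Discrete Memoryless Networks with Non-Signaling Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity region of every finite-alphabet memoryless network whose nodes all share non-signaling correlations. Relays, feedback and any number of unicast or multicast messages are allowed, with no assumption on connectivity. The region extends Tuninetti's sum-rate outer bound for the three-user interference channel, which is minimized over joint output laws with given marginals. All mutual informations refer to one channel use, but the input distribution becomes a continuous function of the joint output law, subject to a consistency condition. A four-node example shows that this dependence is necessary. For rational transition probabilities and independent noises at different nodes, the region can be computed to any accuracy.

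## I. Introduction

Tuninetti [1] bounded the sum-rate of the general memoryless three-user interference channel (3-IFC) by

$$I(Y_1;X_1,X_2,X_3)+I(Y_2;X_2,X_3|X_1,Y_1)+I(Y_3;X_3|X_1,Y_1,X_2,Y_2),\tag{1}$$

where we omit time sharing. The bound may be minimized over all joint output laws with the correct marginals. She proposed it as a framework for any number of users and for channels with generalized feedback [1], [2]. This raises two questions: what form does the framework take in an arbitrary network, and what does it measure exactly?

We answer both. Once correctly extended, the bound is the capacity region when the nodes may share any correlation that does not by itself allow communication. The main difficulty comes from nodes that both listen and transmit. Changing the joint law of their outputs also changes the joint law of their inputs, so the input distribution cannot be fixed before the worst channel is chosen.

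### A. Problem Definition

A network has a set $V$ of $\nu\ge2$ nodes and a memoryless channel $W(y|x)$, with $x\in\mathcal X=\prod_v\mathcal X_v$ and $y\in\prod_v\mathcal Y_v$. All alphabets are finite, and some may be singletons. Message $m_k$ is uniform on $M_k$ values, originates at node $s_k$, and is wanted by a nonempty set of other nodes, its destinations. The messages are independent.

The nodes share a *box*. Node $v$ makes a finite sequence of *calls* $(v,1),(v,2),\dots$. In call $e$ it enters a question $q_e$ and receives an answer $a_e$. A *prefix* is a set of calls consisting of an initial segment for each node. A conditional distribution $Q(a|q)$ is *non-signaling* (NS) if, for every prefix $I$, the marginal of $a_I$ depends only on $q_I$. This is the usual definition for sequential correlations [16].

A code of length $n$ is an NS box with $n+1$ calls per node. Node $v$ enters its messages in call $(v,1)$ and its output $y_{v,t}$ in call $(v,t+1)$. Call $(v,t)$ returns $x_{v,t}$ for $t\le n$, and the last call returns the node's estimates. The joint law is

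$$\prod_k M_k^{-1}\;Q(x^n,\hat m\,|\,m,y^n)\prod_{t=1}^nW(y_t|x_t).\tag{2}$$

The capacity region $\mathcal C$ is the closure of the set of rates achievable with vanishing average probability that some estimate is wrong. Unassisted and entanglement-assisted codes are special cases of (2).

Logarithms are binary. The norm $\|\cdot\|$ is the $\ell_1$ norm for distributions and the largest $\ell_1$ norm of a row for channels.

### B. Past Work

The bound (1) builds on Sato's same-marginals argument [3] and on Kramer's two-user bound [4]. Related improvements of the cut-set bound appear in [6], [7]. No computable bound can be tight for all unassisted networks. Their capacity can be uncomputable even for deterministic interference channels; see [8] and the references there.

Matthews [10] showed that NS codes attain the point-to-point converse of [9]. Gains from NS assistance were found for interference channels in [11] and for multiple access channels in [12]. The closest results are those of Yao and Jafar, who determined the NS-assisted capacity regions of the broadcast channel [14] and the multiple access channel [15]. In those models no node both listens and transmits.

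Our proofs use several earlier ideas:

- The converse is a change of channel, as in [9].
- A box that releases the message only if the channel output passes a test appears in [10], [13].
- Lemma 6 is in the spirit of the conversion of sub-non-signaling strategies into NS strategies by Holden and Kalai [17].
- Lemma 7 is a decentralized form of Blackwell approachability [18]. Its choice of a random time scale comes from selective prediction [19], [20].

### C. Contributions and Paper Organization

1. Section II determines $\mathcal C$ for every network of Section I-A.
2. Section III evaluates the result. It shows that (1), with dependent inputs, is exact under NS assistance. It approximates $\mathcal C$ by finite convex programs when the noises are independent. It also gives a network for which a single input distribution yields the wrong answer.

Conclusions are in Section IV, and two lemmas are proved in the Appendix.

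## II. Main Result for the General Network

Let $\mathcal W$ be the set of all channels with the alphabets of $W$. For $w\in\mathcal W$ and $C\subseteq V$, let $w_C(y_C|x)$ be the marginal channel.

**Closed sets.** Let $\iota_u(C,w)$ be the maximum of $\|w_C(\cdot|x)-w_C(\cdot|x')\|$ over inputs $x,x'$ that differ only at node $u$. Node $u$ *influences* $C$ if this number is positive. We say that $w_C$ is *driven by* $A$ if all such nodes lie in $A$, that is, if $w_C(\cdot|x)$ depends only on $x_A$. A set $A$ is *closed for* $w$ if $w_A$ is driven by $A$.

For a node $d$ put $C_0(d)=\{d\}$. Obtain $C_{i+1}(d)$ from $C_i(d)$ by adding the nodes that influence it under $W$. For $i\ge\nu-1$ this gives the smallest set that contains $d$ and is closed for $W$, denoted $\mathrm{an}(d)$. Node $d$ is *intact under* $w$ if $w_{\mathrm{an}(d)}=W_{\mathrm{an}(d)}$. This replaces the same-marginals condition.

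**Cuts.** Let $\lambda=(V_1,\dots,V_r)$ be an ordered partition of $V$, and put $U_i=V_1\cup\dots\cup V_i$. For $(X,Y)\sim P(x)w(y|x)$ define

$$\begin{aligned}g_\lambda(P,w)&=\sum_i I(X;Y_{V_i}|X_{U_i},Y_{U_{i-1}})\\&=\sum_i I(X_{V_i};Y_{U_{i-1}}|X_{U_{i-1}})\\&=\min_{z\in\mathcal W_\lambda}D(w\|z|P).\end{aligned}\tag{3}$$

Here $\mathcal W_\lambda$ is the convex set of channels for which every $U_i$ is closed. The second equality is the chain rule. The third holds because $\mathcal W_\lambda$ consists of the products $\prod_i z_i(y_{V_i}|x_{U_i},y_{U_{i-1}})$, whose factors can be optimized separately. By (3), $g_\lambda$ is continuous, concave in $P$ and convex in $w$.

Let $\mathcal K(\lambda,w)$ be the set of messages having a destination that is intact under $w$ and lies in an earlier part than the source.

**Input rules.** A map $\Phi$ from channels to distributions on $\mathcal X$ is *consistent* if

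$$A\text{ closed for }w\ \text{ and }\ w_A=w'_A\quad\Longrightarrow\quad\Phi(w)_A=\Phi(w')_A.\tag{4}$$

An *input rule* is a continuous consistent map defined on all of $\mathcal W$. Let $\mathcal R(\Phi)$ be the set of nonnegative rate vectors such that

$$\sum_{k\in\mathcal K(\lambda,w)}R_k\le g_\lambda(\Phi(w),w)\quad\text{for all }\lambda\text{ and all }w\in\mathcal W.\tag{5}$$

Theorems 1 and 2 together prove that, for every network of Section I-A,

$$\boxed{\ \mathcal C=\text{closure of }\bigcup_{\text{input rules }\Phi}\mathcal R(\Phi).\ }\tag{6}$$

**Theorem 1.** *The region $\mathcal C$ is contained in the right side of (6).*

*Proof.* Fix a code with error probability at most $\epsilon$ on $W$, and run it on a channel $w$. Suppose $A$ is closed for $w$. In (2), sum over the estimates of the nodes outside $A$, and then over their outputs and inputs backward in time. The NS condition leaves

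$$\prod_kM_k^{-1}\;Q_A(x_A^n,\hat m_A|m_A,y_A^n)\prod_tw_A(y_{A,t}|x_{A,t}),\tag{7}$$

where $m_A$ denotes the messages originating in $A$.

Let $\Phi(w)$ be the law of the channel input, averaged over time. It is a polynomial in $w$, and it is consistent by (7).

Fix $w$ and $\lambda$, and write $\mathcal K=\mathcal K(\lambda,w)$. Let $E$ be the event that all destinations intact under $w$ decode correctly. Let $z$ attain the minimum in (3) for $P=\Phi(w)$. Write $p_w$ and $p_z$ for the laws of the code on the two channels. Applying (7) with $A=\mathrm{an}(d)$ gives $p_w(E)\ge1-\nu\epsilon$.

Under $p_z$, (7) with $A=U_{i-1}$ shows that the messages originating in $V_i$ are independent of all messages and estimates in $U_{i-1}$. Treating $i=2,\dots,r$ in turn gives $p_z(E)\le\prod_{k\in\mathcal K}M_k^{-1}$.

The box cancels in the ratio $p_w/p_z$. Data processing therefore gives

$$n\,g_\lambda(\Phi(w),w)=D(p_w\|p_z)\ge(1-\nu\epsilon)\sum_{k\in\mathcal K}\log M_k-1.$$

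Thus the vector with entries $[(1-\nu\epsilon)\log M_k-1]^+/n$ lies in $\mathcal R(\Phi)$. Let $n\to\infty$ and $\epsilon\to0$. ∎

Two remarks follow.

1. Taking $w=W$ and partitions into two parts gives the cut-set bound.
2. The bound also holds for unassisted and entanglement-assisted codes.

For achievability, the box must estimate the channel and adapt its inputs without signaling. We need two further notions.

A *tester* consists of a total order of the calls that respects each node's own order, together with functions choosing each question from the earlier answers. It gives a function $f(a|q)$ the *weight* $\sum_af(a|q(a))$. Lemma 6 shows that a nonnegative function whose weight is close to one under every tester is, up to a factor close to one, dominated by an NS box.

A continuous function $\psi(w_1,\dots,w_m)$ is *visible from* $C$ if the following holds for every chain $A_1\supseteq\dots\supseteq A_{m+1}\supseteq C$. Whenever $(w_j)_{A_{j+1}}=(w'_j)_{A_{j+1}}$ and this marginal is driven by $A_j$ for every $j$, we have

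$$\psi(w_1,\dots,w_m)=\psi(w'_1,\dots,w'_m).$$

A map into signed measures on $\mathcal X$ is *causal* if, for every $C$, its $C$-marginal is visible from $C$. Lemma 7 shows that causal maps can track any input rule.

**Theorem 2.** *Every input rule $\Phi$ satisfies $\mathcal R(\Phi)\subseteq\mathcal C$.*

*Proof.* Let $R\in\mathcal R(\Phi)$. Discard the messages of rate zero, and fix $\epsilon$ with $0<5\epsilon<\min_kR_k$.

*Step 1: Parameters.* By compactness and (5), there is $\theta>0$ with two properties.

- **(T1)** Suppose $\|w_{\mathrm{an}(d)}-W_{\mathrm{an}(d)}\|\le\theta$ for all $d$ in a set $S$. Then $g_\lambda(\Phi(w),w)\ge\sum R_k-\epsilon$ for every $\lambda$. The sum is over the messages having a destination in $S$ that lies in an earlier part than the source.
- **(T2)** If $\|w_C-W_C\|\le\theta$, every node that influences $C$ under $W$ also does so under $w$.

Take $F$ and the maps of Lemma 7 for $\Phi$ and $\epsilon$. We use $B$ blocks of length $n$, grouped into frames of $F$ blocks, where

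$$(\nu^2+\nu)F\sum_kR_k\le\epsilon B.\tag{8}$$

Restarting the maps in every frame gives strictly positive causal maps $\Psi_b(w_1,\dots,w_{b-1})$ for $b\le B$.

Choose $\delta\in(0,1)$ so that changing $P$ by at most $4\delta$ changes every $g_\lambda$ by at most $\epsilon$. Fix an integer $N$, and put $M_k=\lfloor2^{nB(R_k-5\epsilon)}\rfloor$. Limits below are for $n\to\infty$ with all else fixed, and they are uniform over testers.

For a destination $d$ define the test

$$\tau_d(w_1,\dots,w_B)=\prod_{b=1}^B\Big[1-\theta^{-1}\big\|(w_b)_{C_{B-b}(d)}-W_{C_{B-b}(d)}\big\|\Big]^+.$$

This function is visible from $\{d\}$. To see this, take a chain and two sequences as in the definition, and proceed downward from $b=B$. If $C_{B-b}(d)\subseteq A_{b+1}$, the $b$th factors agree. If they vanish, both products vanish. Otherwise (T2) gives $C_{B-b+1}(d)\subseteq A_b$, and the induction continues.

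*Step 2: An ideal box.* Each node makes $B+1$ calls. It enters its messages in the first call and its output block $y_v^b$ in call $(v,b+1)$. For $b\le B$, call $(v,b)$ returns $\xi_v^b\in\mathcal X_v^N$ and the input block $x_v^b\in\mathcal X_v^n$. The last call of a destination returns its estimates or the symbol "?". The last calls of other nodes have a single possible answer.

Define a reference law $\mu$ on $(\xi,x)$, independent across blocks. The $N$ entries $\xi^b(1),\dots,\xi^b(N)$ are independent and uniform on $\mathcal X$. Given them, $x^b$ is i.i.d. with law

$$\pi^b=(1-\delta)T^b+\delta\,\mathsf U,$$

where $T^b$ is the type of $\xi^b$ and $\mathsf U$ is uniform. The marginal $\pi^b_A$ depends only on $\xi_A^b$. Hence $\xi_v^b$ is independent of $(\xi^b_A,x^b_A)$ when $v\notin A$.

Let $\hat P_b$ be the type of $x^b$. Let $\hat w_b$ be the conditional type of $y^b$ given $x^b$, with uniform rows for inputs that do not occur. Put

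$$P_b=\Psi_b(\hat w_1,\dots,\hat w_{b-1}),\qquad\Lambda=\prod_{b=1}^B\prod_{l=1}^N|\mathcal X|\,P_b(\xi^b(l)),$$

and evaluate the tests at $(\hat w_1,\dots,\hat w_B)$. Let $G$ be the event that $\|\hat P_b-P_b\|\le4\delta$ for all $b$. With $m^{(d)}$ denoting the messages wanted by $d$, define

$$f=\mu(\xi,x)\,\Lambda\,1_G\prod_d\Big(\tau_d\,1\{\hat m_d=m^{(d)}\}+(1-\tau_d)\,1\{\hat m_d=\,?\}\Big).$$

The factor $\Lambda$ is bounded independently of $n$. We show that every tester gives $f$ weight close to one.

*Step 3: Premature decoding has negligible weight.* Fix an order of the calls. For a set $S$ of destinations, let $\mathcal K_S$ consist of the messages $k$ wanted by some $d\in S$ whose last call precedes $(s_k,1)$. Suppose $\mathcal K_S\ne\emptyset$, and put $\rho=\sum_{k\in\mathcal K_S}R_k$. We claim that, whenever the $y$'s are chosen as functions of earlier answers $(\xi,x)$,

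$$\mu\big(G,\ \tau_d>0\text{ for all }d\in S\big)\le\mathrm{poly}(n)\,2^{-nB(\rho-4\epsilon)}.\tag{9}$$

Let $I_1\subset\dots\subset I_r$ be the initial segments of the order that end at the last calls of the members of $S$. Let $I_0=\emptyset$, and let $I_{r+1}$ contain all calls. Put $U_{i,b}=\{v:(v,b)\in I_i\}$.

Call block $b$ *regular* if $U_{i,b}=U_{i,b+1}$ for every $i$. These sets decrease in $b$, so at most $\nu^2$ blocks are irregular. The chain $(U_{i,b})_i$ defines an ordered partition $\lambda_b$. In it, every message of $\mathcal K_S$ has a destination in $S$ earlier than its source.

Condition on $\xi$, and fix a joint type of $(x^b,y^b)$ for each block. Reveal the inputs in stages, with stage $i$ revealing those returned in $I_i\setminus I_{i-1}$. For a regular block write $U=U_{i-1,b}$ and $J=U_{i,b}\setminus U$. Both $x^b_U$ and $y^b_U$ are determined before stage $i$.

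At most $2^{nH(X_J|X_U,Y_U)}$ sequences $x_J^b$ fit the prescribed type, where entropies are those of the type. Each has conditional probability at most $2^{-nH(X_J|X_U)}$. The blocks are independent under $\mu$. By the second line of (3), the prescribed types therefore have probability at most

$$2^{-n\sum_{b\text{ regular}}g_{\lambda_b}(\hat P_b,\hat w_b)}.$$

Now suppose $G$ holds and $\tau_d>0$ for all $d\in S$. Discard the at most $\nu^2+\nu$ frames that contain an irregular block or one of the last $\nu$ blocks. In each remaining frame, $\lambda_b$ is constant, and every convex combination of the $\hat w_b$ satisfies the hypothesis of (T1). By Lemma 7, the frame average of $g_{\lambda_b}(P_b,\hat w_b)$ is at least $\rho-2\epsilon$. By (8) and the choice of $\delta$, the sum in the exponent is at least $B(\rho-4\epsilon)$. There are polynomially many type sequences, so (9) follows.

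Fix a tester. Call destination $d$ *early* if $\mathcal K_{\{d\}}\ne\emptyset$, and *late* otherwise. Consider the terms of the weight in which exactly the destinations in $S$ return estimates, where $S$ contains an early destination.

In a nonzero term, all estimates of a message equal its entered value. Messages outside $\mathcal K_S$ are entered before they are estimated. So the interaction is determined by $(\xi,x)$ and one value for each message of $\mathcal K_S$. There are at most $2^{nB(\rho-5\epsilon)}$ choices of these values. By (9), these terms have total weight $o(1)$.

*Step 4: The remaining weight.* In the remaining terms, every early destination returns "?". A late destination returns either the messages already entered or "?". Record this as $\beta_d=1$ or $\beta_d=0$, and extend $\mu$ by making these bits independent and uniform. Let $\Lambda'$ be the product, over late $d$, of $2\tau_d$ if $\beta_d=1$ and $2(1-\tau_d)$ otherwise.

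For early $d$, (9) gives $\mu(G,\tau_d>0)=o(1)$. Hence the weight of $f$ is

$$\mathbb E_\mu[\Lambda\Lambda'1_G]+o(1).\tag{10}$$

Consider a call $e=(v,b)$. Let $A_j$ be the set of nodes whose $j$th call comes no later than $e$. For $j<b$, the answers before $e$ determine $x^j_{A_j}$ and $y^j_{A_{j+1}}$. Let $w^e_j$ be the channel whose $A_{j+1}$-marginal is the conditional type of $y^j_{A_{j+1}}$ given $x^j_{A_j}$, and whose other outputs are constant. That marginal is driven by $A_j$.

Condition on all of $\xi$ and $\beta$, and on the inputs returned before $e$. The remaining inputs of block $j$ are then independent over time, with law $\pi^j(\cdot|x_{A_j})$. Since $\pi^j\ge\delta/|\mathcal X|$, Chebyshev's inequality gives

$$\|(\hat w_j)_{A_{j+1}}-(w_j^e)_{A_{j+1}}\|\to0\quad\text{in probability}.$$

By continuity and compactness, approximate equality of these marginals implies approximate equality of visible functions. Thus, for $b\le B$, the distribution $P^e=\Psi_b(w^e_1,\dots,w^e_{b-1})$ satisfies $\|(P^e)_{A_b}-(P_b)_{A_b}\|\to0$ in probability. For $e=(d,B+1)$, the number $\tau^e_d=\tau_d(w^e_1,\dots,w^e_B)$ likewise satisfies $\tau_d^e-\tau_d\to0$.

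Factor $\Lambda$ by the chain rule:

$$\Lambda=\prod_{e=(v,b),\ b\le B}\ \prod_{l=1}^N|\mathcal X_v|\,P_b\big(\xi_v^b(l)\,\big|\,\xi^b_{A_b\setminus v}(l)\big).$$

In $\Lambda\Lambda'$, replace $P_b$ by $P^e$ in the factor of $e$, and replace $\tau_d$ by $\tau_d^e$. Call the result $\tilde\Lambda$. All factors are bounded and the maps $\Psi_b$ are bounded away from zero, so $\mathbb E_\mu|\Lambda\Lambda'-\tilde\Lambda|\to0$.

The factor of each call in $\tilde\Lambda$ has conditional mean one given the earlier answers. Therefore $\tilde\mu=\tilde\Lambda\mu$ is a probability law, and its density is bounded.

It remains to bound $\tilde\mu(G^c)$. For $e=(v,b)$ put $A=A_b\setminus v$. Under $\tilde\mu$, given the earlier answers, the $N$ entries of $\xi^b_v$ are independent with laws $P^e(\cdot|\xi_A^b(l))$. So $T^b_{A\cup v}$ differs from $T_A^b\,P^e_{v|A}$ by at most $|\mathcal X|/\sqrt N$ in expected norm. Summing over the nodes gives

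$$\mathbb E_{\tilde\mu}\|T^b-P_b\|\le\nu|\mathcal X|/\sqrt N+o(1).$$

Also $\|\pi^b-T^b\|\le2\delta$, and $\|\hat P_b-\pi^b\|\to0$ in probability. Markov's inequality now gives $\tilde\mu(G^c)\le\eta/2+o(1)$, where

$$\eta=\frac{2B\nu|\mathcal X|}{\delta\sqrt N}.$$

By (10), for large $n$ every tester gives $f$ a weight within $\eta$ of one.

*Step 5: The code.* For large $N$, Lemma 6 gives an NS box $Q\ge f/(1+c\eta)$, where $c$ depends only on $\nu$ and $B$. Buffering the blocks, discarding $\xi$ and replacing "?" by a default estimate turns it into a code of length $nB$.

The product of $\mu\Lambda$ and the channel probabilities is a probability law. Under it, $\xi^b$ is i.i.d. with law $P_b$ given the earlier blocks, and the blocks pass through $W$. In this process $G$ has probability at least $1-\eta-o(1)$. Moreover $\hat w_b\to W$, and hence $\tau_d\to1$, in probability.

The code therefore succeeds with probability at least $(1-\eta-o(1))/(1+c\eta)$. Let $n\to\infty$, then $N\to\infty$, and finally $\epsilon\to0$. ∎

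Three remarks follow.

1. No converse that is valid for all NS codes can improve on Theorem 1, in any network.
2. In a single-hop network the transmitters have no outputs. They form a closed set with the same marginal under every $w$, so (4) forces $\Phi$ to be constant.
3. If $\mathrm{an}(d)=V$ for every destination, only $w=W$ gives constraints, and a constant rule again suffices. The adaptation in the proof is needed for networks between these two extremes.

## III. Evaluation of the Region

### A. Interference Channels

**Corollary 3.** *For a finite-alphabet memoryless $K$-IFC, a nonnegative vector $R$ lies in $\mathcal C$ if and only if some joint input distribution $P$ satisfies*

$$\sum_{i=1}^rR_{k_i}\le\sum_{i=1}^rI\big(X;Y_{k_i}\,\big|\,X_{S^c},X_{k_1},Y_{k_1},\dots,X_{k_{i-1}},Y_{k_{i-1}}\big)\tag{11}$$

*for every ordered set $S=(k_1,\dots,k_r)$ of users and every channel with the same receiver marginals as $W$.*

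*Proof.* The rule $\Phi$ is a constant $P$, and a receiver is intact exactly when its marginal is correct. To obtain (11) from (5), place the transmitters outside $S$ first. Follow them by receiver $k_1$, transmitter $k_1$, receiver $k_2$, and so on. Place the other receivers last.

Conversely, take any $\lambda$ and $w$. Order $S=\mathcal K(\lambda,w)$ by the positions of its transmitters. Under every $z\in\mathcal W_\lambda$, transmitters $k_i,\dots,k_r$ do not influence $(Y_{k_1},\dots,Y_{k_i})$. Data processing and the factorization used for (3) show that $g_\lambda(P,w)$ is at least the right side of (11). That side involves only the outputs $Y_S$, so the other outputs may be redrawn with their correct marginals. The union over $P$ is closed by compactness. ∎

For three users, the bounds with $r=3$ are (1) and its permutations, with dependent inputs allowed.

The second bound of [1], which follows [5], can fail under NS assistance. Let $X_k=(a_k,b_k)$ be pairs of bits, with $Y_1=(a_1,b_1\oplus a_2)$ and $Y_2=(a_2,b_2\oplus a_1)$. That bound gives sum-rate at most $H(Y_1|a_1)+H(Y_2|a_2)\le2$. Corollary 3 with uniform inputs achieves $3$.

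### B. Networks with Independent Noises

For a finite set $\mathcal F\subset\mathcal W$, let $\mathcal O(\mathcal F)$ be the set of rates that satisfy (5) on $\mathcal F$ for some map $\Phi$ consistent on $\mathcal F$. This is a finite-dimensional convex program. By Theorem 1, $\mathcal C\subseteq\mathcal O(\mathcal F)$.

**Theorem 4.** *Suppose $W(y|x)=\prod_vW_v(y_v|x)$. For every $\epsilon>0$ there is a finite set $\mathcal F$ such that $R\in\mathcal O(\mathcal F)$ implies $([R_k-\epsilon]^+)_k\in\mathcal C$. If $W$ is also rational, one algorithm computes every rationally weighted sum-capacity to any prescribed accuracy.*

*Proof.* We round channels in a way that respects (4). For a product channel, the closed sets are the unions of sets $\mathrm{an}(v)$. Write $\mathrm{an}(C)=\bigcup_{v\in C}\mathrm{an}(v)$, and fix an input $x^\circ$.

*Coordinates.* Call the first symbol in the support of $W_v(\cdot|x)$ its reference symbol. For nonempty $C$, and non-reference symbols $a_v$ in these supports, put

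$$c_{C,a}(x)=\mathbb E_w\Big[\prod_{v\in C}\big(1\{Y_v=a_v\}-W_v(a_v|x)\big)\,\Big|\,x\Big].$$

For fixed $x_{\mathrm{an}(C)}$, Möbius inversion gives a unique expansion

$$c_{C,a}(x)=\sum_{E\subseteq\{u\notin\mathrm{an}(C):\,x_u\ne x_u^\circ\}}\gamma(C,a,x_{\mathrm{an}(C)},E,x_E).$$

The coordinates $\gamma=\gamma(w)$ are linear in $w$, and they vanish at $W$. Those with $C\subseteq A$ are determined by $w_A$. If $A$ is closed for $w$, those with $C\subseteq A$ and $E\not\subseteq A$ vanish.

Let $H$ be closed for $W$. Any choice of the coordinates with $C\cup E\subseteq H$ defines a unique signed channel on $H$ with three properties: its rows sum to one, it is driven by $H$, and its support lies in that of $W_H$. Extend it by constant outputs outside $H$, and call it $w[H,\gamma]$.

For $\gamma=\gamma(w)$ this is a true channel. It is obtained from $w$ by fixing the inputs outside $H$ at $x^\circ$ and replacing out-of-support outputs by reference symbols.

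Let $\mathcal F$ consist of all true channels $w[H,\gamma]$ whose coordinates are multiples of a small number $\rho>0$. It is finite and contains $W$.

*Rounding.* Draw $t\in(0,t_0)$ and $s\in(-\frac14,\frac14)$ independently and uniformly. Put

$$H=\{v:\|w_{\mathrm{an}(v)}-W_{\mathrm{an}(v)}\|<t\}.$$

This set is closed for $W$. Round each number $(1-\delta)\gamma(w)+s\rho$ to the nearest multiple of $\rho$, so that zero coordinates remain zero. Let $\tilde w$ be the channel defined by $H$ and the rounded coordinates.

On $H$, the channel $w[H,(1-\delta)\gamma(w)]$ dominates $\delta W_H$. Hence $\tilde w\in\mathcal F$ when $\rho$ is small relative to $\delta$. For small $t_0,\delta,\rho$, the marginal $\tilde w_H$ is uniformly so close to $w_H(\cdot|x_H,x^\circ_{V\setminus H})$ that exchanging them changes any cut value on $H$ by at most $\epsilon$. We also take $t_0$ small enough to serve as $\theta$ in (T2).

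Let $R\in\mathcal O(\mathcal F)$, with map $\Phi$. Define $\tilde\Phi(w)$ as the average, over $(t,s)$, of the law with $X_H\sim\Phi(\tilde w)_H$ and all other inputs equal to $x^\circ$. At each $w$, the pair $(H,\tilde w)$ is locally constant for almost every $(t,s)$. So $\tilde\Phi$ is continuous.

*Consistency.* Let $A$ be closed for $w$, let $w_A=w'_A$, and fix $(t,s)$. If $v\in H\cap A$, induction with (T2) gives $C_i(v)\subseteq A$ for all $i$, so $\mathrm{an}(v)\subseteq A$. It follows that $H'=H\cap A$ is the same for $w$ and $w'$, and is closed for $W$.

Among the coordinates in use with $C\subseteq H'$, those with $E\not\subseteq H'$ vanish. The others agree for $w$ and $w'$. Thus $H'$ is closed for both rounded channels, and their marginals on it agree. Consistency of $\Phi$ gives the same law on $H'$, while the inputs in $A\setminus H'$ are constant. So $\tilde\Phi$ is an input rule.

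*Rates.* If $R_k>0$, then $s_k\in\mathrm{an}(d)$ for every destination $d$ of message $k$. Otherwise the partition $(\mathrm{an}(d),V\setminus\mathrm{an}(d))$, which has value zero under $W$, would force $R_k=0$.

Fix $\lambda$ and $w$. A destination intact under $w$ lies in $H$, and it is intact under $\tilde w$ because zero coordinates remain zero. Let $\lambda'$ be the restriction of $\lambda$ to $H$, followed by $V\setminus H$. Then

$$\sum_{k\in\mathcal K(\lambda,w)}R_k\le g_{\lambda'}(\Phi(\tilde w),\tilde w).\tag{12}$$

The right side involves only $\Phi(\tilde w)_H$ and $\tilde w_H$. Replacing $\tilde w_H$ by $w_H(\cdot|x_H,x^\circ_{V\setminus H})$ changes it by at most $\epsilon$. Restoring the outputs outside $H$ to their positions in $\lambda$ can only increase the second line of (3). Averaging over $(t,s)$ and using concavity bounds the left side of (12) by $g_\lambda(\tilde\Phi(w),w)+\epsilon$. Theorem 2 now gives the first claim.

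For rational $W$, suitable rational $t_0,\delta,\rho$ can be computed from $\epsilon$, $W$ and the modulus of continuity of entropy. Optimizing over $\mathcal O(\mathcal F)$ then means maximizing a computable continuous function of $\Phi$ over a rational polytope. ∎

**Corollary 5.** *For a finite-alphabet deterministic network, $\mathcal C$ is the union over joint input distributions $P$ of the nonnegative rates satisfying, for every $\lambda$,*

$$\sum_{k\in\mathcal K(\lambda,W)}R_k\le\sum_iH(Y_{V_i}|X_{U_i},Y_{U_{i-1}}).$$

*Proof.* Necessity is Theorem 1 with $w=W$. For sufficiency, repeat the preceding proof with $P_H$ in place of $\Phi(\tilde w)_H$. There are no coordinates, so $\tilde w_H=W_H$, and the right side of (12) is $g_{\lambda'}(P,W)$. Let $\epsilon\to0$. ∎

### C. Example

We show that the input distribution must be allowed to depend on the channel.

There are two transmitters $s_0,s_1$ and two receivers $d,d'$, with one message from each transmitter to each receiver. Transmitter $s_i$ sends four bits $a_i(0),a_i(1),b_i(0),b_i(1)$. The receivers control one-bit switches $u$ and $u'$, which are their channel inputs. With independent uniform noise bits $\sigma,\sigma'$, the outputs are

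$$\begin{aligned}Y_d&=\big(\sigma,\ a_i(u),\ b_i(\sigma):\ i=0,1\big),\\Y_{d'}&=\big(\sigma',\ a_i(u'\oplus i),\ b_i(\sigma'\oplus i\oplus1):\ i=0,1\big).\end{aligned}$$

*A fixed input distribution gives at most 5.* Fix $P$. For each $i$, the coupling $\sigma'=\sigma\oplus i\oplus1$ leaves both receivers intact. Under it, the partition $(V\setminus\{s_i\},\{s_i\})$ bounds the total rate of $s_i$ by $2+P(u\ne u'\oplus i)$. The two bounds add up to $5$.

*The NS-assisted sum-capacity is 6.* For any switches and noises, the receivers together see exactly six distinct transmitted bits. The partition $(\{d,d'\},\{s_0,s_1\})$ therefore gives the upper bound $6$.

For achievability, set $u_t=\sigma_{t-1}$ and $u'_t=\sigma'_{t-1}$. Group the $b$-bits of time $t-1$ with the $a$-bits of time $t$. This produces a memoryless single-hop network. In it, each receiver sees two of each transmitter's four bits. The two receivers together see exactly three of them, whatever the values of $\sigma$ and $\sigma'$.

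Use uniform inputs in the second line of (3). A transmitter preceded by one intact receiver contributes at least $2$, and one preceded by both contributes at least $3$. By Theorem 2, all four messages can have rate $3/2$.

So fixing the inputs before choosing the worst joint output law, which is correct for interference channels, does not give an outer bound on $\mathcal C$ in general.

## IV. Conclusions

The bound of [1] is a special case of an exact capacity theorem for all finite-alphabet memoryless networks with NS assistance. The general form requires an input rule in place of an input distribution. With independent noises, finite convex programs approximate the region to any accuracy. Computability for arbitrary dependent noises remains open, and continuous alphabets are not treated here. For unassisted or entanglement-assisted codes, (6) is claimed only as an outer bound.

## Appendix

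**Lemma 6.** *Suppose $f\ge0$ has weight within $\eta\le1/2$ of one under every tester. Then some NS box satisfies $Q\ge f/(1+c\eta)$. The constant $c$ depends only on the numbers of nodes and calls, and not on the alphabets.*

*Proof.* Add an answer $\bot$ to every call. For one node and ordinary answers $\alpha_1,\dots,\alpha_t$, consider the point mass at $(\alpha_1,\dots,\alpha_t,\bot,\dots)$ minus the point mass at $(\alpha_1,\dots,\alpha_{t-1},\bot,\dots)$. For $t=0$ take just the point mass at $(\bot,\dots,\bot)$. For a prefix $I$, let $\sigma_{I,\alpha_I}$ be the product of these signed measures over the nodes.

Given any functions $u_I(\alpha_I|q_I)$, put

$$Z(\cdot|q)=\sum_I\sum_{\alpha_I}u_I(\alpha_I|q_I)\,\sigma_{I,\alpha_I}.$$

In the marginal on a prefix $I'$, all terms with $I\not\subseteq I'$ vanish. So $Z$ satisfies the NS equations and has total mass $u_\emptyset$. It is supported on answers that are ordinary on a prefix $I$ and equal to $\bot$ elsewhere. There it equals

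$$\sum_{J\subseteq\partial I}(-1)^{|J|}\sum_{a_J}u_{I\cup J}(a_I,a_J|q_{I\cup J}),\tag{13}$$

where $\partial I$ contains the next call of each unfinished node.

Let $f_I(a_I|q)=\sum_{a_{I^c}}f(a|q)$. Let $\Delta_I(a_I|q_I)$ be its maximum minus its minimum over $q_{I^c}$. A tester of the calls in $I$ can be completed by choosing either the maximizing or the minimizing questions. Hence it gives $\Delta_I$ weight at most $2\eta$.

Set $h_I=0$ for the full prefix, and recursively define

$$h_I=2^\nu\Big(\Delta_I+\sum_{\emptyset\ne J\subseteq\partial I}\max_{q_J}\sum_{a_J}h_{I\cup J}\Big).$$

Choosing the maximizing $q_J$ extends a tester of $I$ to a tester of $I\cup J$. By downward induction, every tester of $I$ gives $h_I$ weight at most $c'\eta$, with $c'$ independent of the alphabets.

Fix default questions $q^\circ$, and take $u_I=f_I(\cdot|q_I,q^\circ_{I^c})+h_I$. For the full prefix, (13) equals $f$.

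For any other prefix, the $f$-part of (13) is an alternating sum of values of $f_I(a_I|q_I,\cdot)$, with equally many signs of each kind. It is therefore at least $-2^\nu\Delta_I$. The $h$-part is at least $2^\nu\Delta_I$. Thus $Z\ge0$, and its mass lies between $1-\eta$ and $1+(1+c')\eta$.

Normalize $Z$, and replace $\bot$ by a fixed ordinary answer in each call. ∎

**Lemma 7.** *Let $\Phi$ be an input rule and let $\epsilon>0$. There are an integer $F$ and causal maps $\Psi_1,\dots,\Psi_F$, whose values are strictly positive distributions, such that for every $\lambda$ and all $w_1,\dots,w_F\in\mathcal W$,*

$$\frac1F\sum_{b=1}^Fg_\lambda\big(\Psi_b(w_1,\dots,w_{b-1}),w_b\big)\ge\min_{w\in\mathrm{conv}\{w_1,\dots,w_F\}}g_\lambda(\Phi(w),w)-\epsilon.$$

*Proof.* We begin with two facts.

*(a) Averaging preserves visibility.* Let $J_1<\dots<J_m$ be disjoint intervals in $\{1,\dots,m'\}$. If $\psi$ is visible from $C$, so is the function of $w_1,\dots,w_{m'}$ that applies $\psi$ to the means over these intervals.

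Indeed, given a chain $(A_b)$, put $A'_j=A_{\min J_j}$ and $A'_{m+1}=A_{m'+1}$. For $b\in J_j$ we have $A'_{j+1}\subseteq A_{b+1}$ and $A_b\subseteq A'_j$. So the means satisfy the conditions in the definition for the chain $(A'_j)$.

*(b) Most scales are stable.* Divide a sequence of $L^h$ channels recursively into $L$ equal intervals, called children. Choose a level in $\{0,\dots,h-1\}$ uniformly, and then an interval of that level uniformly. Call the interval *$\eta$-stable* if the mean of every child is within $\eta$ of its own mean. For fixed $L$ and $\eta$, it is $\eta$-stable with probability $1-O(1/h)$, uniformly over sequences.

Indeed, the means along a uniform path from the root form a bounded martingale. Their expected squared Euclidean increments have bounded sum. An unstable interval contributes at least a constant times $\eta^2/L$ to the next conditional increment.

Fix a small $\gamma>0$, and put $\alpha=\gamma/(3|\mathcal X|)$.

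*Step 1: A signed causal map.* For each node choose a basis of functions on $\mathcal X_v$ that contains $1$ and is orthonormal for the uniform law. Let $\chi$ range over products of these functions. Its support is the set of nodes with a nonconstant factor. Put $\phi_\chi(w)=\mathbb E_{\Phi(w)}\chi$.

Fix an input $x^\circ$. Let $w^C$ be the channel with $C$-marginal $w_C(\cdot|x_C,x^\circ_{V\setminus C})$ and constant outputs elsewhere.

Given $\chi\ne1$, channels $w_1,\dots,w_\nu$ and a threshold $t>0$, let $E_{\nu+1}$ be the support of $\chi$, and set

$$E_j=E_{j+1}\cup\{u:\iota_u(E_{j+1},w_j)>t\},\qquad j=\nu,\dots,1.$$

These sets can grow at most $\nu-1$ times. Let $j(t)$ be the largest index with $E_j=E_{j+1}$, and call this set $E(t)$. Define $\psi_1=1$ and

$$\psi_\chi(w_1,\dots,w_\nu)=\frac1{t_0}\int_0^{t_0}\phi_\chi\big((w_{j(t)})^{E(t)}\big)\,dt.$$

At each sequence, $(j(t),E(t))$ is locally constant in the channels for all but finitely many $t$. So $\psi_\chi$ is continuous.

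It is also visible from the support of $\chi$. For a chain and two sequences as in the definition, downward induction shows that the sets $E_j$ agree and satisfy $E_j\subseteq A_j$. The integrands then agree.

If $C$ contains the support of $\chi$ and is closed for $w$, then (4) gives $\phi_\chi(w^C)=\phi_\chi(w)$. By compactness, the two values are uniformly close when all outside influences on $C$ are small. Hence, for small $t_0$ and $\eta$, the map

$$\Theta=|\mathcal X|^{-1}\sum_\chi\psi_\chi\,\chi$$

is within $\alpha$ of $\Phi(w)$ whenever all its arguments are within $\eta$ of $w$. It is bounded and has total mass one. It is causal because its $C$-marginal involves only the $\chi$ supported in $C$.

*Step 2: Positivity.* Apply (b) with $L=\nu$, and put $m=\nu^h$. Let $\bar\Theta(w_1,\dots,w_m)$ be the average, over the random interval, of $\Theta$ evaluated at the means of its children. It is causal by (a).

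For large $h$, it is within $2\alpha$ of a probability distribution for every sequence, namely the average of $\Phi$ at the interval means. Therefore

$$\Psi=(1-\gamma)\bar\Theta+\gamma\,\mathsf U$$

is causal and strictly positive. Also $\|\Psi(w,\dots,w)-\Phi(w)\|<3\gamma$. Choose $0<\eta'\le\gamma$ so that $\Psi$ is within $4\gamma$ of $\Phi(w)$ whenever all its arguments are within $\eta'$ of $w$.

*Step 3: Tracking.* Apply (b) again, with $L\ge m/\gamma$ and $F=L^{h'}$. Take $h'$ so large that the random interval is $\eta'$-stable with probability at least $1-\gamma$.

For each index $b$ and level $\ell$, consider the interval of that level containing $b$. If $b$ lies in one of its first $m$ children, put $P_{b,\ell}=\mathsf U$. Otherwise let $P_{b,\ell}$ be $\Psi$ evaluated at the means of those $m$ children. Let $\Psi_b$ be the average of $P_{b,\ell}$ over $\ell$. It uses only $w_1,\dots,w_{b-1}$, it is strictly positive, and it is causal by (a).

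Apply concavity of $g_\lambda$ in $P$ across the levels. Then apply convexity in $w$ within each child, where $P_{b,\ell}$ is constant. The left side of the lemma is at least

$$\mathbb E\,g_\lambda(P_{\rm child},\bar w_{\rm child}),$$

where the expectation is over the random interval and a uniformly chosen child.

With probability at least $1-2\gamma$, the interval is stable and the child is not among the first $m$. The two arguments are then within $4\gamma$ and $\gamma$ of $\Phi(\bar w)$ and $\bar w$, where $\bar w$ is the mean of the interval. Since $g_\lambda$ is nonnegative, bounded and uniformly continuous, a sufficiently small $\gamma$ gives the claim. ∎
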